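\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{A Short Proof of the Threshold Theorem for Positive Hadamard
Powers of Hurwitz-Stable Polynomials of Degree Five}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of a theorem of Alseidi, Alsaidi, and Garloff: for
every monic real Hurwitz-stable polynomial \(f\) of degree five, the positive
exponents for which the Hadamard power of \(f\) is stable form a half-line
\((p_*(f),\infty)\), where \(p_*(f)\in(0,1)\) is the only positive solution of
an explicit equation. The stability condition is written as a comparison
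between a decreasing exponential and a product of two chord slopes. The slopes
increase with the exponent because \(x^\theta\) is concave for
\(0<\theta<1\), and the Intermediate Value Theorem completes the proof. No
derivatives or limits have to be computed, and the Li\'enard--Chipart
criterion is the only result from stability theory that is needed.
\end{abstract}

\section{Introduction and Preliminaries}
\label{sec:introduction}

By a (Hurwitz-) stable polynomial we mean a real polynomial whose zeros all
have negative real part. A monic stable polynomial has positive coefficients,
since its monic irreducible real factors do. For a polynomial
\begin{equation}
f(x)=x^5+a_1x^4+a_2x^3+a_3x^2+a_4x+a_5,
\qquad a_1,\dots,a_5>0,
\label{eq:f}
\end{equation}
the Li\'enard--Chipart criterion \cite{LC}, \cite[Chapter~XV]{Gantmacher}
states that \(f\) is stable if and only if the two Hurwitz determinants
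\begin{equation}
\Delta_2=a_1a_2-a_3,
\qquad
\Delta_4=(a_1a_2-a_3)(a_3a_4-a_2a_5)-(a_1a_4-a_5)^2
\label{eq:LC}
\end{equation}
are positive. This expanded form is also recorded in \cite[Lemma~1]{Kudra}.

For \(p>0\), the \textit{Hadamard power} \(f^{[p]}\) arises from \eqref{eq:f}
on replacing each \(a_k\) by \(a_k^p\). As in \cite{AAG}, we write \(H_5\) for
the set of monic stable polynomials of degree five and put
\[
\mathcal P(f)=\{\,p>0: f^{[p]}\in H_5\,\},\qquad f\in H_5.
\]

Garloff and Wagner showed that coefficientwise multiplication preserves
stability, which settles the case of positive integer exponents in every
degree \cite{GW}. Bia{\l}as and Bia{\l}as-Cie{\.z} found that a noninteger
exponent \(p>1\) can destroy stability \cite{BB}. According to Bia{\l}as et
al., this cannot happen in degree at most five \cite{BBK}. For degree five,
Alsaafin et al.\ determined when the exponent \(p=\frac12\) preserves
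stability \cite{Alsaafin}. (We quote these four results from the account in
\cite{AAG}; none of them is used below.)

Recently, Alseidi et al.\ proved that \(\mathcal P(f)=(p_*(f),\infty)\) for
every \(f\in H_5\), with a threshold \(p_*(f)\in(0,1)\) determined by a scalar
equation \cite[Theorem~2.3]{AAG}. They show that a logarithmic function
\(h_f\) is strictly concave, deciding the sign of its second derivative with
the help of two further auxiliary functions. They then compute the limits of
\(h_f\) at \(0\) and \(\infty\) and exclude a second zero by the Mean Value
Theorem. The range of their parameters is taken from Kemperman's theorem on
the minors of a Hurwitz matrix \cite{Kemperman}.

The purpose of this note is to prove the same theorem without these steps. We
keep the parameters of \cite{AAG} and the resulting form of \(\Delta_4\), and
we replace the analysis of \(h_f\) by one observation about chords. The
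underlying fact, that the chord slopes of a concave function are monotone, is
classical. The monotonicity of quotients of differences of exponentials, which
we derive from it in a special case, is also known; see, e.g., Guo and Qi
\cite{GuoQi}. Our contribution is to note that this fact yields both the
existence and the uniqueness of the threshold.

Section~\ref{sec:main} contains the whole proof. In Section~\ref{sec:smooth}
we check that it also gives the smoothness results of \cite{AAG}, and
Section~\ref{sec:conclusion} concludes the note.

\section{Main Results}
\label{sec:main}

We first bring the stability condition into a form in which both sides are
monotone in the exponent, and then read off the threshold.

\subsection{Reduction to a Product of Chord Slopes}

With a polynomial \eqref{eq:f} we associate the positive numbers
\[
u=\frac{a_3}{a_1a_2},\qquad
v=\frac{a_2a_5}{a_3a_4},\qquad
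w=\frac{a_1a_4}{a_2a_3},
\]
so that \(uv=a_5/(a_1a_4)\). Dividing \(\Delta_2\) by \(a_1a_2\) and
\(\Delta_4\) by \(a_1a_2a_3a_4\) in \eqref{eq:LC}, we see that \(f\) is stable
if and only if
\begin{equation}
u<1
\qquad\text{and}\qquad
w(1-uv)^2<(1-u)(1-v).
\label{eq:criterion}
\end{equation}

Now let \(f\in H_5\). Then \(u<1\) and \((1-u)(1-v)>0\), whence \(v<1\). Both
factors of
\begin{equation}
R(p)=\frac{1-u^p}{1-(uv)^p}\cdot\frac{1-v^p}{1-(uv)^p},
\qquad p>0,
\label{eq:R}
\end{equation}
therefore lie in \((0,1)\). The numbers associated with \(f^{[p]}\) are
\(u^p,v^p,w^p\), and \(u^p<1\). Thus \eqref{eq:criterion}, applied to
\(f^{[p]}\), reads
\begin{equation}
f^{[p]}\in H_5
\quad\Longleftrightarrow\quad
w^p<R(p).
\label{eq:power}
\end{equation}
In particular, taking \(p=1\),
\begin{equation}
0<w<R(1)<1.
\label{eq:w}
\end{equation}

\begin{lemma}
\label{lem:chords}
For all \(u,v\in(0,1)\), the function \(R\) is strictly increasing on
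\((0,\infty)\).
\end{lemma}

\begin{proof}
Since \(uv<u<1\), we have \(u=(uv)^\theta\) and \(v=(uv)^{1-\theta}\) for some
\(\theta\in(0,1)\). With \(t=(uv)^p\),
\[
R(p)=\frac{1-t^{\theta}}{1-t}\cdot\frac{1-t^{1-\theta}}{1-t}.
\]
These two positive factors are the slopes of the chords over \([t,1]\) of the
strictly concave functions \(x^\theta\) and \(x^{1-\theta}\). As \(p\)
increases, \(t\) moves to the left, so both slopes strictly increase.
\end{proof}

\subsection{The Stability Threshold}

\begin{theorem}[{\cite[Theorem~2.3]{AAG}}]
\label{thm:main}
For every \(f\in H_5\), the equation
\begin{equation}
(1-u^p)(1-v^p)=w^p\bigl(1-(uv)^p\bigr)^2
\label{eq:threshold}
\end{equation}
has exactly one positive solution \(p_*(f)\). This solution lies in \((0,1)\),
and
\[
\mathcal P(f)=(p_*(f),\infty).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:chords} and \eqref{eq:w}, the continuous function
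\(R(p)-w^p\) is strictly increasing on \((0,\infty)\) and positive at \(p=1\).
Again by \eqref{eq:w}, there is \(p_0\in(0,1)\) with \(w^{p_0}=R(1)\), and at
\(p_0\) the function takes the value \(R(p_0)-R(1)<0\). Hence it has exactly
one zero \(p_*(f)\), this zero lies in \((p_0,1)\), and the function is
positive precisely for \(p>p_*(f)\). Since \eqref{eq:threshold} is the
equation \(R(p)=w^p\), the theorem follows from \eqref{eq:power}.
\end{proof}

\begin{remark}
The function studied in \cite{AAG} is \(h_f(p)=\ln\bigl(R(p)/w^p\bigr)\), so
\(p_*(f)\) is also its unique zero, as stated there. That \(h_f\) is
increasing is observed in \cite[Remark~2.5]{AAG} as a consequence of its
concavity. The concavity of \(h_f\), which that remark uses for a numerical
scheme, is neither needed nor proved here.
\end{remark}

The following example shows the threshold equation in a symmetric case.

\begin{example}
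If \(f\in H_5\) has \(u=v\), then \(R(p)=(1+u^p)^{-2}\). For \(f(x)=(x+1)^5\),
considered in \cite[Example~2.6]{AAG}, we have \(u=v=\frac15\) and
\(w=\frac14\), so \(p_*(f)\) is the solution of
\[
2^{-p}+10^{-p}=1.
\]
The left-hand side is decreasing and exceeds \(1\) at \(p=\frac12\). Hence
\(p_*(f)>\frac12\), and \(f^{[1/2]}\) is not stable.
\end{example}

\section{Smooth Structure of the Stability Threshold}
\label{sec:smooth}

We now write \(R_{u,v}\) for the function \eqref{eq:R}. The parameter region
of \cite{AAG} is the open set
\[
\Omega=\{(u,v,w)\in(0,1)^3: w<R_{u,v}(1)\}.
\]
Lemma~\ref{lem:chords} and \eqref{eq:w} hold at every point of \(\Omega\). By
the proof of Theorem~\ref{thm:main}, the equation \(R_{u,v}(p)=w^p\) therefore
has a unique positive solution \(p_*(u,v,w)\), and this solution is less than
\(1\).

\begin{theorem}[{\cite[Theorems~3.1 and~3.2]{AAG}}]
The function \(p_*\) is of class \(C^\infty\) on \(\Omega\), and
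\[
\Psi(u,v,w)=\bigl(u,v,p_*(u,v,w)\bigr)
\]
is a \(C^\infty\)-diffeomorphism of \(\Omega\) onto \((0,1)^3\), with inverse
\[
\Phi(u,v,p)=\bigl(u,v,R_{u,v}(p)^{1/p}\bigr).
\]
\end{theorem}

\begin{proof}
The function \(R_{u,v}(p)-w^p\) is smooth on \(\Omega\times(0,\infty)\). By
Lemma~\ref{lem:chords}, its partial derivative with respect to \(p\) is at
least \(-w^p\ln w>0\). Its unique zero \(p_*\) is thus smooth by the Implicit
Function Theorem. The smooth map \(\Phi\) sends \((0,1)^3\) into \(\Omega\),
because
\[
0<R_{u,v}(p)^{1/p}<R_{u,v}(p)<R_{u,v}(1)<1,\qquad 0<p<1.
\]
Finally, for \((u,v,w)\in\Omega\) and \(p\in(0,1)\), each of the equations
\(p=p_*(u,v,w)\) and \(w=R_{u,v}(p)^{1/p}\) is equivalent to
\(R_{u,v}(p)=w^p\). Hence \(\Phi\) and \(\Psi\) are inverse to each other.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For \(f\in H_5\) and \(p>0\), the Hadamard power \(f^{[p]}\) is stable exactly
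when the decreasing function \(w^p\) lies below the increasing product
\(R(p)\) of two chord slopes. Monotonicity allows at most one crossing.
Together with \(w<R(1)<1\), it also forces a crossing in \((0,1)\), without
any study of \(R\) at the ends of its domain. The argument depends on the form
of \(\Delta_4\) in \eqref{eq:LC} and does not carry over to degree six, where
the set of stability-preserving exponents need not be an interval \cite{BBK}.

\end{document}
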